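# On the Algebraic Degree of Bounded-Error Approximations to Matrix von Mises-Fisher Concentration Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

For von Mises-Fisher distributions on the sphere, Hornik and Grün (2012) showed that a rational function, or a single square root, approximates the maximum likelihood estimate of the concentration with bounded error. We ask which equations must be solved to achieve bounded error for orthonormal $p$-frames in $\mathbb R^d$, where $d>p$. For formulas with a fixed finite number of arithmetic operations, case distinctions and solutions of polynomial equations, we show that equations of degree $N_p$ suffice and equations of lower degree do not. The numbers $N_p=1,2,7,35,226,\dots$ do not depend on $d$ and have exponential generating function $\sqrt{e^x/(2-e^x)}$. For fixed $p$, the error bound for our approximation of degree $N_p$ is uniform in the data and in $d$. In particular, one square root suffices for $p=2$. For $p\ge3$, no formula in radicals and real exponentials and logarithms has bounded error.

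*Keywords*: Maximum likelihood; Matrix von Mises-Fisher distribution; Closed form approximation; Galois group.

## 1. Introduction

Consider the Stiefel manifold of real $d\times p$ matrices $X$ with $X'X=I$, and assume throughout that $m=d-p\ge1$. The *matrix von Mises-Fisher* family consists of the densities

$$f(X|\Theta)=e^{\operatorname{tr}(\Theta'X)}/{}_0F_1(;d/2;\Theta'\Theta/4),\qquad \Theta\in\mathbb R^{d\times p},$$

relative to the invariant probability measure. The logarithm $\Lambda(\kappa)$ of the denominator depends only on the singular values $\kappa_1,\dots,\kappa_p$ of $\Theta$, the *concentrations*. We write $A_i=\partial_i\Lambda$.

Suppose that the sample mean has singular values $\rho_1,\dots,\rho_p\in(0,1)$. The maximum likelihood estimate (MLE) of $\Theta$ has the same singular vectors as the sample mean, and its singular values form the unique solution of

$$A_i(\hat\kappa)=\rho_i,\qquad i=1,\dots,p$$

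(Khatri and Mardia 1977; Jupp and Mardia 1979).

For $p=1$ this reads $R_{d/2-1}(\hat\kappa)=\rho$, where $R_\nu=I_{\nu+1}/I_\nu$. Banerjee *et al.* (2005) use $\hat\kappa\approx Q(\rho)=\rho(d-\rho^2)/(1-\rho^2)$, and Tanabe *et al.* (2007) propose the mid-point approximation $(d-1)\rho/(1-\rho^2)$. By inverting bounds of the type introduced by Amos (1974), Hornik and Grün (2012) prove that $Q$ and certain square root formulas are within $3\rho/2$ of $\hat\kappa$, although $\hat\kappa$ is unbounded. One of these formulas has error tending to zero as $\rho\to1-$. They also examine whether other known bounds that can be inverted by a quadratic equation do better. Segura (2023) classifies the best Amos-type bounds.

For general $p$, the normalizing constant has Laplace approximations (Butler and Wood 2003), saddlepoint approximations (Kume, Preston, and Wood 2013) and high-dimensional expansions with remainder bounds (Bagyan and Richards 2024). The classical high-concentration approximation (Khatri and Mardia 1977) leads to the equations $2(1-\rho_i)\approx S_i(\hat\kappa)$, where

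$$S_i(\kappa)=\frac{m}{\kappa_i}+\sum_{j\ne i}\frac1{\kappa_i+\kappa_j}.$$

The analogous system with $m=0$ appears in Hillar and Wibisono (2013), and its solutions are counted in Sanyal, Sturmfels, and Vinzant (2013). Degrees and Galois groups are established measures of the difficulty of solving algebraic optimization problems exactly (Bajaj 1988; Catanese *et al.* 2006). The present likelihood equations are transcendental, and we know of no earlier result on how complicated an *approximate* solution has to be.

Below we determine the least degree of the equations needed for bounded error. We first show that the positive solution $\kappa^*$ of

$$S_i(\kappa)=\eta_i,\qquad i=1,\dots,p,\tag{1}$$

with $\eta_i=(1-\rho_i^2)/\rho_i$, differs from $\hat\kappa$ by at most a constant depending only on $p$. For fixed $d$ and $p$, a rational correction makes the error tend to zero as all $\rho_i\to1-$. We then prove that Equation 1 has degree $N_p$, where

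$$\sum_{p\ge0}N_p\frac{x^p}{p!}=\sqrt{\frac{e^x}{2-e^x}},\qquad N_1,N_2,\ldots=1,2,7,35,226,1787,\dots,\tag{2}$$

and that its Galois group contains the alternating group on $N_p$ letters. From this we obtain the main result: for $d>p\ge2$, no fixed finite combination of equations of degree less than $N_p$ approximates the MLE with bounded error. For $p\ge3$ this remains true if radicals and real exponentials and logarithms are admitted.

## 2. Approximations with Bounded Error

We have $S=\nabla\phi$, where

$$\phi(\kappa)=m\sum_i\log|\kappa_i|+\sum_{i<j}\log|\kappa_i+\kappa_j|.$$

Thus $\kappa^*$ exists and is unique, being the minimizer of the strictly convex function $\eta'\kappa-\phi(\kappa)$ on $(0,\infty)^p$. In this section all $\kappa_i$ are positive, and moments refer to the density proportional to $\exp(\sum_i\kappa_iX_{ii})$.

In terms of $Z=e^\Lambda$, the differential equations for ${}_0F_1$ (Muirhead 1982, Section 7.5) are

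$$\partial_i^2Z+\frac m{\kappa_i}\partial_iZ+\sum_{j\neq i}\frac{\kappa_i\partial_iZ-\kappa_j\partial_jZ}{\kappa_i^2-\kappa_j^2}=Z.$$

Dividing by $Z$ gives

$$1-A_i^2=A_iS_i+\Delta_i,\qquad \Delta_i=\partial_iA_i+\sum_{j\ne i}\frac{\kappa_j}{\kappa_i+\kappa_j}\,\frac{A_i-A_j}{\kappa_i-\kappa_j},\tag{3}$$

with divided differences extended by continuity. Equation 1 results from dropping $\Delta_i$, which we now bound.

**Lemma 1.** *For all $i$,*

$$A_i(\kappa)\ge\frac{\kappa_i}{\kappa_i+d},\qquad \operatorname{Var}(X_{ii})\le\frac{m+p^2}{\kappa_i^2+m^2}.$$

*Proof.* For $\nu\ge0$ and $\alpha=\nu+1/2$, Amos (1974) shows that

$$\alpha+\sqrt{t^2+\alpha^2}\le t/R_\nu(t)\le\alpha+\sqrt{t^2+(\alpha+1)^2}.$$

Together with $R_\nu'=1-2\alpha R_\nu/t-R_\nu^2$, this yields

$$\frac{t}{t+2\nu+2}\le R_\nu(t)\le\frac t{\sqrt{t^2+(2\nu+1)^2}},\qquad 0\le t^2R_\nu'(t)\le(2\nu+2)R_\nu(t)^2.\tag{4}$$

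Also, $R_\nu(t)/t$ is decreasing, since $t/R_\nu(t)=2\nu+2+tR_{\nu+1}(t)$.

Take $i=1$. Let $x$ be the first column of $X$, $w=(x_2,\dots,x_p)'$ and $K=\operatorname{diag}(\kappa_2,\dots,\kappa_p)$. Integrating out the other columns shows that $x$ has density proportional to

$$e^{\kappa_1x_1}W(w),\qquad W(w)={}_0F_1\big(;(d-1)/2;(K^2-Kww'K)/4\big).$$

The normalizing constant is even and convex in each singular value of the parameter, and hence non-decreasing in each. Therefore $W$ is non-increasing along rays from the origin. Let $\mathbb E_0$ refer to the density proportional to $e^{\kappa_1x_1}$ on the sphere. Under this law the direction and length of $w$ are independent, so the weight $W$ makes $\|w\|$ stochastically smaller.

Put $s=(1-\|w\|^2)^{1/2}$ and $R=R_{(m-1)/2}$. Given $w$, under either law, $(x_1,x_{p+1},\dots,x_d)/s$ has a von Mises-Fisher distribution in $\mathbb R^{m+1}$ with concentration $\kappa_1s$. The conditional mean $sR(\kappa_1s)$ of $x_1$ decreases in $\|w\|$. Hence $A_1\ge\mathbb E_0x_1=R_{d/2-1}(\kappa_1)$, and Equation 4 gives the first assertion.

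By Equation 4, the conditional variance satisfies

$$s^2R'(\kappa_1s)\le\frac{(m+1)R(\kappa_1)^2}{\kappa_1^2}\le\frac{m+1}{\kappa_1^2+m^2}.$$

Since $s^2R(\kappa_1)\le sR(\kappa_1s)\le R(\kappa_1)\le1$, the variance of the conditional mean is at most

$$\mathbb E\|w\|^4\le\mathbb E_0\|w\|^4=(p^2-1)\frac{R_{d/2-1}(\kappa_1)R_{d/2}(\kappa_1)}{\kappa_1^2}\le\frac{p^2-1}{\kappa_1^2+m^2}.$$

The equality follows by applying the squared Laplacian at $u=0$ to $\mathbb E_0e^{u'w}$, which is proportional to ${}_0F_1(;d/2;(\kappa_1^2+\|u\|^2)/4)$. Adding the two contributions gives the second assertion. □

**Lemma 2.** *For all $i$,*

$$0\le\Delta_i\le\frac{(4p-2)(m+p^2)}{(\kappa_i+m)^2}.$$

*Proof.* Let $\kappa(t)$, $0\le t\le1$, be the segment from $\kappa$ to the point with coordinates $i$ and $j$ exchanged. Every smooth symmetric function $F$ satisfies

$$\frac{\partial_iF(\kappa)-\partial_jF(\kappa)}{\kappa_i-\kappa_j}=\frac12\int_0^1(\partial_i-\partial_j)^2F(\kappa(t))\,dt.\tag{5}$$

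For $F=\Lambda$, the integrand is $\operatorname{Var}(X_{ii}-X_{jj})\le2\operatorname{Var}(X_{ii})+2\operatorname{Var}(X_{jj})$. By Lemma 1, $\partial_iA_i=\operatorname{Var}(X_{ii})\le2(m+p^2)/(\kappa_i+m)^2$. Integrating,

$$0\le\frac{A_i-A_j}{\kappa_i-\kappa_j}\le\frac{4(m+p^2)}{(\kappa_i+m)(\kappa_j+m)}.$$

Now use $\kappa_j(\kappa_i+m)\le(\kappa_i+\kappa_j)(\kappa_j+m)$ and sum over $j$. □

**Theorem 1.** *Let $d>p\ge1$ and $\rho\in(0,1)^p$. Then*

$$\|\hat\kappa-\kappa^*\|_\infty\le(4p-2)\Big(1+\frac{p^2}{d-p}\Big)\Big(\frac d{d-p}\Big)^2.$$

*For fixed $p$, the right-hand side decreases in $d$, with limit $4p-2$.*

*Proof.* For positive vectors $\kappa$ and $\lambda$, define the matrix $H=H(\kappa,\lambda)$ by

$$(Hv)_i=\frac{mv_i}{\kappa_i\lambda_i}+\sum_{j\ne i}\frac{v_i+v_j}{(\kappa_i+\kappa_j)(\lambda_i+\lambda_j)},$$

so that $S(\lambda)-S(\kappa)=H\cdot(\kappa-\lambda)$. At an index where $|v_i|$ is largest, no term on the right has sign opposite to $v_i$. Hence

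$$\|v\|_\infty\le\max_i\frac{\kappa_i\lambda_i}{m}|(Hv)_i|.\tag{6}$$

By Equation 3, $\delta=\hat\kappa-\kappa^*$ satisfies

$$(H(\hat\kappa,\kappa^*)\delta)_i=\eta_i-S_i(\hat\kappa)=\Delta_i(\hat\kappa)/\rho_i.\tag{7}$$

As $\Delta_i\ge0$, we have $m/\hat\kappa_i\le\eta_i\le(d-1)/\kappa_i^*$, and so $\kappa_i^*\le(d/m)(\hat\kappa_i+m)$. By Lemma 1, also $\hat\kappa_i/\rho_i\le\hat\kappa_i+d\le(d/m)(\hat\kappa_i+m)$. Inserting these bounds and Lemma 2 into Equations 6 and 7 proves the claim. □

We have not optimized the constant. For $p=1$, $\kappa^*$ is the mid-point approximation. For $p=2$, the quantity $u=1/(\kappa_1^*+\kappa_2^*)$ is the smaller root of a quadratic, and we obtain the explicit formula

$$\kappa_i^*=\frac{d-2}{\eta_i-u},\qquad u=\frac{2\eta_1\eta_2}{(d-1)(\eta_1+\eta_2)+\sqrt{(d-1)^2(\eta_1+\eta_2)^2-4(2d-3)\eta_1\eta_2}}.\tag{8}$$

The limiting error can be removed without solving a further nonlinear equation. Write $u_{ij}=1/(\kappa_i+\kappa_j)$ and

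$$c_i(\kappa)=\frac12\bigg(\frac m{\kappa_i^2}+\frac m{\kappa_i}\sum_{j\ne i}u_{ij}+\sum_{j\le l;\ j,l\ne i}u_{ij}u_{il}\bigg).$$

Let $\gamma=H(\kappa^*,\kappa^*)^{-1}c(\kappa^*)$ and $\tilde\kappa_i=\kappa_i^*+\rho_i\gamma_i$. By Equation 6, the inverse exists and $\|\gamma\|_\infty\le p/2+p(p-1)/(4m)$. Thus the error of $\tilde\kappa$ is also bounded by a constant depending only on $p$.

**Theorem 2.** *Let $d>p\ge1$ be fixed. Then $\hat\kappa-\tilde\kappa\to0$ as $\min_i\rho_i\to1-$, regardless of the relative rates of the $\rho_i$.*

*Proof.* First let $\min_i\kappa_i\to\infty$, and put $F=\Lambda+\phi/2-\sum_i\kappa_i$. Equation 3 and Lemmas 1 and 2 give

$$\partial_iF=A_i-1+S_i/2=O(\kappa_i^{-2}).$$

With $\kappa^t=(\kappa_i(1+t_i))_i$, it follows that $F(\kappa^t)-F(\kappa)\to0$ uniformly for $\|t\|_\infty\le1/2$.

This difference is the sum of two terms: the cumulant generating function of $(\kappa_i(X_{ii}-1))_i$, and $(\phi(\kappa^t)-\phi(\kappa))/2$. Pass to a subsequence along which all ratios $\kappa_i/(\kappa_i+\kappa_j)$ converge. The second term then converges together with its derivatives in $t$. Hence the first term converges, and so do its derivatives at zero, because moment generating functions converging near zero have converging moments. Every sequence has such a subsequence, so

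$$\partial_i\partial_jF=o(1/(\kappa_i\kappa_j)).$$

By Equation 5, also $(\partial_iF-\partial_jF)/(\kappa_i-\kappa_j)=o(1/(\kappa_i\kappa_j))$.

Up to an error $o(\kappa_i^{-2})$, we may therefore replace each $A_j$ by $1-S_j/2$ in the definition of $\Delta_i$. We have

$$-\frac{S_i-S_j}{\kappa_i-\kappa_j}=\frac m{\kappa_i\kappa_j}+\sum_{l\ne i,j}u_{il}u_{jl}.$$

Pairing the terms $(j,l)$ and $(l,j)$ by means of $(\kappa_j+\kappa_l)u_{jl}=1$ gives $\Delta_i=c_i+o(\kappa_i^{-2})$.

Now let $\min_i\rho_i\to1-$. Then all $\kappa_i^*\ge m/\eta_i$ tend to infinity while $\delta$ stays bounded, so $\hat\kappa_i/\kappa_i^*\to1$. Both $c_i$ and the entries in row $i$ of $H$ are $O((\kappa_i^*)^{-2})$, and they change by factors $1+o(1)$ when $\hat\kappa$ is replaced by $\kappa^*$. Equation 7 thus gives

$$\big(H(\kappa^*,\kappa^*)(\delta-\gamma)\big)_i=o((\kappa_i^*)^{-2}).$$

By Equation 6, $\delta-\gamma\to0$. □

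For $p=1$ we get $\tilde\kappa=Q(\rho)-\rho/2$, in agreement with the limit $\hat\kappa-Q(\rho)\to-1/2$ found by Hornik and Grün (2012).

## 3. Degree and Galois Group

In this section $m$ is any positive real number, and Equation 1 is considered for arbitrary $\eta\in\mathbb C^p$ and complex $\kappa$ off the hyperplanes $\kappa_i=0$ and $\kappa_i+\kappa_j=0$. A solution is *regular* if the Jacobian of $S$ is invertible there. The hyperplanes cut $\mathbb R^p$ into open *chambers*.

The following lemma is a case of a known principle (Varchenko 1995; Sanyal *et al.* 2013). We include its short proof.

**Lemma 3.** *For real $\eta$, all solutions are real and regular. A chamber $C$ contains exactly one solution if $\eta'x>0$ for all non-zero $x\in\overline C$, and none otherwise.*

*Proof.* Write $\phi=\sum_\ell w_\ell\log|\ell|$, with linear forms $\ell$ and weights $w_\ell>0$. A solution $\kappa$ satisfies $\eta'x=\sum_\ell w_\ell\,\ell(x)/\ell(\kappa)$ for all $x$. Choosing $x=\operatorname{Im}\kappa$ and taking imaginary parts gives $\sum_\ell w_\ell\,\ell(x)^2/|\ell(\kappa)|^2=0$, so $\kappa$ is real. The same identity shows that the condition on $C$ is necessary.

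If the condition holds, $\eta'\kappa-\phi(\kappa)$ tends to infinity at the boundary of $C$ and at infinity. Its Hessian is positive definite, which gives existence, uniqueness and regularity. □

To describe the chambers, sort the indices by decreasing $|\kappa_i|$ and cut the list into maximal runs $B_1,\dots,B_r$ of equal sign. Chambers correspond bijectively to such ordered set partitions together with the sign of $B_1$. We call $r$ the *length* of the chamber. By decomposition into level sets, the cone $\overline C$ is generated by the signed indicator vectors of the sets

$$B_1\cup\dots\cup B_{l-1}\cup B,\qquad\emptyset\ne B\subseteq B_l.\tag{9}$$

Call a real $\eta$ *steep* if $\eta_k>\sum_{j<k}\eta_j$ for $k=1,\dots,p$.

**Lemma 4.** *For steep $\eta$, Equation 1 has exactly $N_p$ solutions. If $p\ge3$, more than half of them lie in chambers of odd length.*

*Proof.* By Lemma 3 and Equation 9, a chamber contains a solution if and only if $B_1$ has positive sign and, for every $l$, the largest index in $B_1\cup\dots\cup B_l$ lies in an odd-numbered run. Let $o_p$ and $e_p$ count these admissible partitions of odd and even length, with $o_0=0$ and $e_0=1$. Let $O$ and $E$ be their exponential generating functions.

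Split an admissible partition at the run containing $p$. The preceding runs form an admissible partition of even length. The other members of the run form an arbitrary set, and the subsequent runs form an arbitrary ordered partition. Ordered partitions have generating function $1/(2-e^x)$, which becomes $e^{-x}$ when they are counted with sign $(-1)^{\text{length}}$. Hence

$$(O+E)'=\frac{e^xE}{2-e^x},\qquad(O-E)'=E.$$

The solution is $E=(e^x(2-e^x))^{-1/2}$ and $O+E=e^xE$, which is the function in Equation 2. Moreover, $o_p-e_p=e_{p-1}$. This is positive for $p\ge3$, as the partition $(\{p-1\},\{1,\dots,p-2\})$ shows. □

Let $\omega_k$ be the number of ordered partitions of a $k$-set. The identity $(O+E)'=(O+E)/(2-e^x)$ says that

$$N_p=\sum_{k=0}^{p-1}\binom{p-1}{k}N_k\,\omega_{p-1-k}.\tag{10}$$

In particular, $N_0=N_1<N_2<N_3<\cdots$.

Steep vectors are Zariski dense, so the field extension $\mathbb C(\kappa)/\mathbb C(\eta)$ defined by Equation 1 has degree $N_p$. Regular solutions persist under perturbation, so there are never more than $N_p$ of them. The set $\Omega$ of those $\eta$ with $N_p$ regular solutions is open and contains the complement of a hypersurface. Continuation along loops in $\Omega$ permutes these solutions. The resulting transitive group $\Gamma_{p,m}$ is the Galois group of the normal closure of the extension (Harris 1979).

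**Theorem 3.** *Let $p\ge1$ and $m>0$. Then $\Gamma_{p,m}$ contains the alternating group on the $N_p$ solutions, and each $\kappa_i$ has degree $N_p$ over $\mathbb C(\eta)$.*

*Proof.* We prove the first assertion by induction on $p$, for all $m$ simultaneously. It is trivial for $p\le2$. Let $p\ge3$ and fix a steep base point. Let $\Gamma_0$ be the subgroup of $\Gamma_{p,m}$ generated by its transpositions if $p=3$, and by its 3-cycles if $p\ge4$. This subgroup is normal. Its orbits therefore have equal size and are respected by continuation along paths in $\Omega$.

*Step 1: the solutions for large $\eta_p$.* Replace $\eta_p$ by $1/\varepsilon$. Split $\{1,\dots,p\}$ into sets $U\ni p$ and $T$. For $i\in U$, substitute $\kappa_i=\varepsilon x_i$ and multiply equation $i$ by $\varepsilon$. The resulting system is analytic at $\varepsilon=0$, where it decouples into

$$\frac m{x_i}+\sum_{j\in U\setminus\{i\}}\frac1{x_i+x_j}=\mathbf 1_{\{i=p\}}\quad(i\in U),\qquad \frac{m+|U|}{\kappa_i}+\sum_{j\in T\setminus\{i\}}\frac1{\kappa_i+\kappa_j}=\eta_i\quad(i\in T).$$

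By Lemma 3 and Equation 9, the first system has a regular solution in each chamber whose first run is $\{p\}$ with positive sign. There are $\omega_{|U|-1}$ of these solutions, and they do not depend on $\eta$. The second system has $N_{|T|}$ regular solutions, both at the base point and generically.

By the implicit function theorem, every pair of such solutions extends to a regular solution of Equation 1 for small $\varepsilon>0$. The extensions are distinct, since $U$ is the set of coordinates tending to zero. By Equation 10, they are all the solutions.

Group them into *clusters* according to $U$ and $x$. For $U=\{p\}$ there is a single cluster $J_p$, of size $N_{p-1}$, on which $\kappa_p\sim m\varepsilon$. All other clusters have size at most $N_{p-2}$.

*Step 2: $J_p$ lies in one orbit of $\Gamma_0$.* Move $(\eta_1,\dots,\eta_{p-1})$ along loops on which each of the second systems has its full number of regular solutions. This gives a permutation group $D$ of the limiting solutions which preserves each cluster. Finitely many loops generate $D$. For sufficiently small $\varepsilon$, the implicit function theorem applies uniformly along them, so $D$ is a subgroup of $\Gamma_{p,m}$. Loops can be perturbed to avoid any hypersurface, so $D$ induces all of $\Gamma_{p-1,m+1}$ on $J_p$.

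If $p=3$, then $|J_p|=2$ and the other clusters are single points. Hence $D$ contains the transposition of $J_p$.

If $p\ge4$, let $D_0$ be the kernel of the action of $D$ outside $J_p$. Then $D/D_0$ embeds in a product of symmetric groups of degree at most $N_{p-2}$. The simple group $\operatorname{Alt}(J_p)$ is therefore not one of its composition factors. By the induction hypothesis it is a composition factor of $\Gamma_{p-1,m+1}$, so $D_0$ acts non-trivially on $J_p$. The image of $D_0$ is normal in $\Gamma_{p-1,m+1}$, and thus contains $\operatorname{Alt}(J_p)$. Hence all 3-cycles on $J_p$ belong to $\Gamma_0$.

In both cases $J_p$ lies in one orbit of $\Gamma_0$. The same argument applies to the cluster $J_i$ obtained by making any other $\eta_i$ large.

*Step 3: $\Gamma_0$ is transitive.* At the base point, consider the positive solution and the solution in a chamber $C$ of odd length. Choose $i$ in the last run of $C$, which has positive sign. Increase $\eta_i$ to $1/\varepsilon$. Since $x_i\ge0$ on the closures of both chambers, Lemma 3 shows that both solutions persist in their chambers.

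Deleting $i$ from $C$ gives a chamber $C'$ in $\mathbb R^{p-1}$ whose closure, extended by $x_i=0$, lies in $\overline C$. By Lemma 3, $C'$ contains a solution of the reduced system with parameter $m+1$. The corresponding member of $J_i$ has a small positive $i$th coordinate, so it lies in $C$. Thus the solution in $C$ belongs to $J_i$. For the same reason, so does the positive solution.

Both solutions are analytic in a complex neighborhood of the segment traversed by $\eta$. We may therefore return to the base point along a nearby path in $\Omega$, and conclude from Step 2 that they lie in the same orbit of $\Gamma_0$ there.

By Lemma 4, the orbit of the positive solution has more than $N_p/2$ elements. As all orbits have equal size, $\Gamma_0$ is transitive. A transitive group generated by transpositions is symmetric, and one generated by 3-cycles is alternating. This completes the induction.

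Finally, for $p\ge2$ the group is primitive, so there is no field strictly between $\mathbb C(\eta)$ and $\mathbb C(\kappa)$. For steep $\eta$, the partitions $(\{1,\dots,p\})$ and $(\{p\},\{1,\dots,p-1\})$ give solutions with opposite signs of $\kappa_1$. Hence $\kappa_1\notin\mathbb C(\eta)$, so $\kappa_1$ has degree $N_p$. By symmetry, so has every $\kappa_i$. □

## 4. Formulas of Lower Degree

We return to $m=d-p$. A *formula of degree $q$* computes a number from its real arguments and finitely many complex constants in a fixed finite number of steps. Each step is one of the following:

- an arithmetic operation;
- a case distinction according to the sign of the real or imaginary part of an earlier result;
- taking a root, specified by its lexicographic rank, of a non-zero polynomial of degree at most $q$ whose coefficients are earlier results.

An *extended* formula may also use radicals of any order, exponentials of real results and logarithms of positive results. Formulas may depend on $d$ and $p$ in any way. The inverse Amos-type bounds of Hornik and Grün (2012), including their maxima, are formulas of degree 2.

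For $y\in(0,\infty)^p$, let $\xi(y)$ be the positive solution of $S(\xi)=y$. It is analytic and homogeneous of degree $-1$.

**Lemma 5.** *The coordinates of $\kappa^*$ and $\tilde\kappa$ are given on $(0,1)^p$ by formulas of degree $N_p$.*

*Proof.* By Theorem 3, $P(y,\xi_i(y))=0$ for a polynomial $P$ of degree $N_p$ in its last argument. At a given $y$, choose a derivative $\partial_y^\alpha P(y,\cdot)$ of least order $|\alpha|\ge0$ which is not the zero polynomial. Differentiating the identity shows that $\xi_i(y)$ is one of its roots. The choice of $\alpha$ and the rank of the root are semialgebraic conditions on $y$, so they are decided by finitely many sign tests. Finally, $\eta$ is rational in $\rho$, and $\gamma$ is rational in $\kappa^*=\xi(\eta)$. □

**Theorem 4.** *Let $d>p\ge2$, and let $f$ be a formula of degree $q<N_p$ on $(0,1)^p$. If $p\ge3$, it may be an extended formula. Then for almost every $y\in(0,\infty)^p$, along $\rho_i=1-\varepsilon y_i/2$,*

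$$\liminf_{\varepsilon\to0+}\left|\frac{f(\rho)}{\hat\kappa_1(\rho)}-1\right|>0.$$

*In particular, $|f-\hat\kappa_1|$ grows at least like $1/\varepsilon$ along these lines.*

*Proof.* Along such a line, $\eta/\varepsilon\to y$. By Theorem 1 and homogeneity, $\varepsilon\hat\kappa_1\to\xi_1(y)$.

Let $k_y$ be the smallest subfield of $\mathbb C$ which contains $y_1,\dots,y_p$, $\sqrt{-1}$, the constants of $f$ and their conjugates, and which is closed under the admitted operations. It is invariant under conjugation. We show that $\varepsilon f$ has a limit in $k_y\cup\{\infty\}$, and that $\xi_1(y)\notin k_y$ for almost every $y$.

*Step 1: the limit of $\varepsilon f$.* Suppose first that $f$ uses no exponentials or logarithms. Each intermediate result is then a semialgebraic function of $\varepsilon$. For small $\varepsilon$, the case distinctions have constant outcomes and each result is a convergent Puiseux series.

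The Puiseux series with coefficients in $k_y$ form a henselian valued field with divisible value group and residue field $k_y$ of characteristic zero. Every finite extension of such a field has the same degree as its residue extension. Since $k_y$ has no proper extension of degree at most $q$, every polynomial of degree at most $q$ over this series field splits. If radicals are admitted, the field is also closed under them, by the binomial series. By induction on the steps, all results of $f$ lie in this field. The limit of $\varepsilon f$ is therefore infinite or a constant term in $k_y$.

If exponentials and logarithms occur, we use three published facts.

- The real exponential field is o-minimal (Wilkie 1996).
- The germs at $0+$ of its definable functions embed, as an ordered exponential field over $\mathbb R$, into the field of logarithmic-exponential series in $\varepsilon$ (van den Dries, Macintyre, and Marker 1997).
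- These series can be constructed over any subfield of $\mathbb R$ closed under exp and log. The result is a subfield closed under exp and log, and is a directed union of Hahn series fields with that coefficient field and divisible value groups (van den Dries, Macintyre, and Marker 2001).

Take the coefficient field $k_y\cap\mathbb R$ and adjoin $\sqrt{-1}$ to the series field. This again gives a henselian field with divisible value group and residue field $k_y$, so the preceding argument applies.

*Step 2: $\xi_1(y)\notin k_y$ almost everywhere.* Every element of $k_y$ is the value at $y$ of a formula from a fixed countable list of possibly partially defined formulas of the admitted type. If the claim fails, one of them agrees with $\xi_1$ on a set of positive measure. This set is definable in the real exponential field, so by o-minimality it contains a ball.

After shrinking the ball, all intermediate results are analytic. They generate a tower

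$$\mathbb C(y)=K_0\subseteq K_1\subseteq\dots\subseteq K_n\ni\xi_1$$

of fields of meromorphic germs, each closed under partial derivatives. If $p=2$, then $q=1$ and $K_n=K_0$, contradicting Theorem 3.

Let $p\ge3$. Each extension in the tower is purely transcendental, of degree less than $N_p$, or cyclic. Only algebraic exponentials and logarithms need comment. The conjugates of an algebraic exponential have the same logarithmic derivatives as it has, so they are constant multiples of it, and the extension is cyclic. The conjugates of an algebraic logarithm differ from it by constants, so taking the trace shows that it already lies in the field.

Consider the Galois group over $K_j$ of the minimal polynomial of $\xi_1$ over $K_0$. In the three cases, passing to $K_{j+1}$ leaves this group unchanged, replaces it by a subgroup of index less than $N_p$, or replaces it by a normal subgroup with cyclic quotient. As $N_p\ge7$, the alternating group is simple and non-abelian, and has no proper subgroup of index less than $N_p$. By Theorem 3 and induction on $j$, it is contained in the Galois group over $K_n$. The polynomial is thus irreducible over $K_n$, contradicting $\xi_1\in K_n$. □

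The theorem concerns fixed formulas. It does not exclude a small non-vanishing relative error, or iterations whose number of steps depends on the data.

**Corollary 1.** *Let $d>p\ge1$. The least degree of a formula approximating $\hat\kappa_1$ with bounded error on $(0,1)^p$ is $N_p$. A bounded-error formula using only arithmetic operations, case distinctions, radicals and real exponentials and logarithms exists if and only if $p\le2$.*

*Proof.* Combine Theorems 1 and 4, Lemma 5 and Equation 8. □
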